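# Local Detection of Unfaithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Spirtes proved that, given the Markov, Minimality and Triangle-Faithfulness conditions, a distribution that is unfaithful to the true causal graph is faithful to no directed acyclic graph. Their theorem guarantees that something is visibly wrong, but does not say where. We prove a local theorem from a strictly weaker assumption. Every unfaithful independence is exposed by the independence relations of just two variables, both lying on the connection that has been cancelled. Beyond the Markov condition, nothing is assumed outside the variables of that connection. Only those variables, their Markov blankets and the conditioning set need be observed. The number two cannot be lowered, and the blankets cannot be reduced to parents and children. We also obtain a procedure whose verdicts on adjacency are always correct, and which suspends judgment only next to an actual failure of faithfulness.

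## 1. Introduction

Predicting the effect of an intervention from observational data requires knowing which variables directly influence which. The most consequential claims in a causal graph are often its missing arrows, and these are usually inferred from conditional independence. The inference rests on two assumptions (Spirtes et al. 2000). By the Causal Markov Condition (CMC), the independence relations entailed by the true graph hold in the population. By the Causal Faithfulness Condition (CFC), no others do.

The CFC can fail, for instance when two causal pathways cancel. Zhang and Spirtes (2008) asked when the data themselves would reveal such a failure. Their main theorem says that the data always do, provided that the true graph is minimal and certain cancellations do not occur in its triangles.

That guarantee is global. Its assumptions concern every arrow, its evidence is the joint distribution of all the variables, and its conclusion is that no single graph fits this evidence. Suppose that a system of a thousand variables contains one cancellation. Then no graph fits, and the theorem has nothing more to say. In particular, it does not tell us whether a part of the system that looks perfectly regular may conceal a second cancellation. Zhang and Spirtes pointed out that their check on orientations is efficient and localized, and left analogous checks based on their main theorem to future work.

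This paper proves a local form of the theorem. A failure of faithfulness leaves a trace where it occurs, in the independence relations of a single pair of variables, whatever happens elsewhere. The result covers all failures of the CFC, including those between distant variables, and it has the original theorem as a corollary.

Section **2** reviews the background and earlier work. Section **3** defines local detectability and treats cancelled arrows. Section **4** gives the main theorem, with examples that mark its limits. Section **5** derives a localized inference procedure, and Section **6** concludes. Proofs are collected in the appendices.

## 2. Causal Graphs and Detectable Unfaithfulness

### 2.1 The Standard Conditions

Throughout, **V** is a finite set of variables with distribution P, and G is its true causal directed acyclic graph (DAG). We always assume the CMC, so d-separation in G implies conditional independence in P. Graphical terms are explained in Appendix A. No positivity assumption is made until Section **5**.

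A set **S** *screens off* A from C if A ⊥ C | **S**. This independence is *unfaithful* if **S** does not d-separate A and C in G. We call A and C its *endpoints*. The CFC fails exactly when there is an unfaithful independence, since a failure involving sets of variables implies one involving single variables.

> **Minimality:** P is not Markov to any proper subgraph of G.

> **Triangle-Faithfulness:** Let X, W, Y be mutually adjacent in G. If W is a collider on ⟨X, W, Y⟩, then W belongs to no set that screens off X from Y. Otherwise W belongs to every such set.

Say that P is *faithful to* a DAG if its conditional independence relations are exactly the d-separations of that DAG. The result we shall strengthen is the following.

**Triangle Theorem** (Zhang and Spirtes 2008, Theorem 2): Assume Minimality and Triangle-Faithfulness. If P is not faithful to G, then P is not faithful to any DAG over **V**.

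### 2.2 Earlier Work on Detection

One line of work weakens the hypothesis of this theorem. Call G *P-minimal* if P is not Markov to any DAG that entails strictly more independence relations than G. Zhang (2013) showed that P-minimality already makes every failure detectable. Zhalama et al. (2019) gave related results for models with latent variables. Sadeghi (2017) characterized the distributions that are faithful to some graph, by axioms that refer to one ordering of all the variables. In these results detectability remains a property of the whole distribution. Example 4 below shows that P-minimality does not suffice for local detection.

A second line concerns procedures. The Conservative PC algorithm (Ramsey et al. 2006) checks orientations triple by triple, but assumes that adjacent variables are never screened off. The closest predecessor of our procedure is the Very Conservative SGS algorithm of Spirtes and Zhang (2014), which assumes only the hypotheses of the Triangle Theorem. It confirms all apparent non-adjacencies together if a global test succeeds. One cancelled arrow defeats that test, and then only the non-adjacencies across ambiguous triples are confirmed.

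For linear Gaussian models, Ng et al. (2021), following Loh and Bühlmann (2014), showed that a small part of Triangle-Faithfulness makes adjacent variables dependent given all the others. They then search neighborhoods of radius two in the resulting undirected graph, assuming that the true equivalence class is the unique sparsest one (Raskutti and Uhler 2018). We borrow both the undirected graph and the neighborhoods in Section **5**, without that assumption. Jahn et al. (2026) use related neighborhoods to control false positive causal claims. Our concern is the opposite error, the denial of an arrow that exists.

## 3. A Local Notion of Detectability

We first state the assumption one arrow at a time.

> **Secure Arrow:** An arrow X → Y of G is *secure* if X and Y are dependent given every **S** ⊆ **V**∖{X, Y} of the following kinds:
>
> (i) **S** = PA_G(Y)∖{X};
>
> (ii) **S** omits some parent of Y that is adjacent to X;
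>
> (iii) **S** includes PA_G(Y)∖{X} and contains a common child of X and Y.

Minimality implies (i), since otherwise the arrow could be deleted without violating the Markov condition. Triangle-Faithfulness implies (ii) and (iii), and both are vacuous for an arrow in no triangle. So the hypotheses of the Triangle Theorem make every arrow secure.

The converse is false. Let Y = X + U + ε₁ and Z = X/2 + Y + ε₂, with X, U, ε₁, ε₂ independent standard normal variables. All four arrows are secure, but X ⊥ Y | Z, contrary to Triangle-Faithfulness (see Appendix C).

Next we restrict the evidence. The *Markov blanket* of a vertex in a DAG consists of its parents, its children, and the other parents of its children. A *window* for **R** ⊆ **V** is a set **B** ⊆ **V** that includes **R** and the blanket in G of each member of **R**.

> **Profile:** The *profile* of a pair {X, Y} in **B** is the list of truth values of the statements E ⊥ W | **S**, where E ∈ {X, Y}, W ∈ **B**∖{E} and **S** ⊆ **B**∖{E, W}.

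> **Anomalous Pair:** A DAG H *explains* this profile if its vertex set includes **B**, the blankets of X and Y in H lie in **B**, and each statement of the profile is true exactly when the corresponding d-separation holds in H. The pair is *anomalous in* **B** if no DAG explains its profile.

Little is demanded of an explanation. It may have any number of hidden variables outside the two blankets. It may be wrong about every statement that has neither X nor Y as an endpoint. Different pairs may have different explanations. All this makes anomaly a strong finding.

Whether a pair is anomalous depends only on the marginal distribution of **B**. If **B** is a window for the pair, an anomaly proves that the profile contains an unfaithful independence, for otherwise G would explain it.

**Theorem 1:** Let X → Y be a secure arrow and let **B** be a window for {X, Y}. If some subset of **B** screens off X from Y, then {X, Y} is anomalous in **B**.

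For illustration, take a linear Gaussian version of the thrombosis example in Zhang and Spirtes (2008), where the arrow Pill → Thrombosis cancels the path Pill → Pregnancy → Blood Flow → Thrombosis. Pill and Thrombosis are independent, but are dependent given the other two variables. An explanation must therefore give them a common child. Yet each candidate can be screened off from Pill or from Thrombosis.

In general there may be plausible common children, and a different argument is needed. Given a linear ordering ≺ of **B**, let Pre(E, W) consist of the members of **B**∖{E, W} that precede the later of E and W. Call E and W *linked* if they are dependent given Pre(E, W). This is the familiar rule for building a DAG from an ordering (Pearl 1988). An ordering of **B** is *causal* if it is the restriction of an ordering of **V** in which parents in G precede their children.

**Lemma 1:** Let **B** be a window for {X, Y}, ordered causally. Any variable linked to X is adjacent to X in G, and likewise for Y.

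**Lemma 2:** Suppose H explains the profile of {X, Y} in **B**, and X and Y are not adjacent in H. Then some **S**₀ ⊆ **B** screens off X from Y and has the following property. In every ordering of **B** in which X ≺ Y and X is linked to Y, there is a W linked to both such that either

(a) W ≺ Y and W ∉ **S**₀, or

(b) Y ≺ W and Pre(X, Y) ∪ {W} ⊆ **S**₀.

Lemma 2 holds for every ordering, and so for the unknown causal one. Lemma 1 then makes W the third vertex of a real triangle on X → Y, where (a) or (b) contradicts security. Appendix C proves both lemmas and the theorem.

## 4. Every Failure of Faithfulness Is Detectable at Its Site

Unfaithful independence can also hold between non-adjacent variables, through cancellation of long paths or failure of transitivity. To say where such a failure occurs, write G[**R**] for the subgraph of G induced by **R**.

> **Site:** A *site* of an unfaithful independence A ⊥ C | **S** is a set **R** containing A and C such that A and C are d-connected in G[**R**] given **S** ∩ **R**.

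Every active path supplies a site: take its vertices, together with one directed path from each of its colliders to **S**. When A and C are adjacent, {A, C} is itself a site.

**Theorem 2:** Let **R** be a site of an unfaithful independence A ⊥ C | **S**, and suppose the arrows of G[**R**] are secure. Let **B** be any window for **R** that includes **S**. Then some two members of **R**, which are adjacent or have a common child in G[**R**], form a pair that is anomalous in **B**.

The proof is in Appendix C. Variables outside **B** may be unobserved, and arrows outside G[**R**] may violate both Minimality and Triangle-Faithfulness.

Read in the other direction, the theorem certifies regions. If the arrows within **R** are secure and no pair in **R** is anomalous in a window **B** for **R**, then every connection that is active within G[**R**], given a subset of **B**, is a real dependence. Taking **R** = **B** = **V** gives the following.

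**Corollary:** If every arrow of G is secure, then the CFC holds if and only if no pair is anomalous in **V**.

The Triangle Theorem follows at once, because a DAG to which P is faithful explains all pairs simultaneously. The corollary needs only a separate explanation for each pair, with no agreement among them.

Four examples mark the limits of Theorem 2. Exogenous variables and error terms in the linear examples are independent and standard normal. The calculations are in Appendix C.

*Example 1: One variable is not enough.* Consider an intransitive chain X → Y → Z, of the kind discussed by Zhang and Spirtes. Let X and Y₂ be independent fair bits, let Y₁ and Z be their respective noisy copies, and put Y = (Y₁, Y₂). The only independence relations are X ⊥ Z and X ⊥ Z | Y, so both arrows are secure and the CFC fails. The statements with endpoint X are matched by X → Y with Z isolated. Those with endpoint Z are matched by Y → Z with X isolated. Those with endpoint Y are matched by G.

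*Example 2: Parents and children are not a large enough window.* Let

$$Y=X+\varepsilon_1,\qquad Z=5X+Y+U+\varepsilon_2,\qquad W=X+Z+U+\varepsilon_3 .$$

The arrow X → Y is secure, and X ⊥ Y | W. The set {X, Y, Z, W} contains all parents and children of X and Y. It omits only U, a parent of their child. The marginal distribution of this set is faithful to a DAG in which X and Y are not adjacent.

*Example 3: Explanations cannot be allowed arbitrary hidden variables.* Let P be the marginal over {X, Q, U, Y} of a distribution faithful to the DAG

$$X\to Q\leftarrow L_1\to U\leftarrow L_2\to Y,\qquad Q\to Y .$$

This is the familiar configuration of a discriminating path (Spirtes et al. 2000). Let G consist of X → Q ← U and arrows from X, Q and U into Y. Then P is Markov to G and every arrow is secure. The independence X ⊥ Y | Q is unfaithful, but the displayed graph reproduces all the independence relations of P.

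*Example 4: P-minimality cannot replace security.* Let

$$W=X+\varepsilon_1,\qquad Z=X+\varepsilon_2,\qquad Y=W+Z-2X+\varepsilon_3 .$$

The graph is P-minimal, so the unfaithful independence X ⊥ Y is detectable globally. But {X, Y} is a site of this failure, and that pair is not anomalous even in **V**.

## 5. Causal Inference with a Local Check of Unfaithfulness

To use Theorem 1 we must find windows without knowing G, and avoid searching through all explanations. Suppose now that **V** is observed and that P has a strictly positive density with respect to a product measure.

Let M be the undirected graph that joins two variables when they are dependent given all the others. Secure arrows appear as edges of M. So if all arrows are secure, the variables within distance two of X or Y in M form a window for {X, Y}.

The hard pairs are those that are joined in M and are also screened off by some set. Such a pair may be two non-adjacent parents of a common child, or the two ends of a cancelled arrow. Lemma 2 gives a finite check that certifies the first alternative. Appendix B states the resulting *Local Conservative* procedure, which labels each pair "adjacent", "non-adjacent" or "undecided".

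**Theorem 3:** Suppose P has a strictly positive density and every arrow of G is secure. Let n = |**V**| and let Δ be the maximum degree of M. Given a correct independence oracle, the Local Conservative procedure has these properties.

1. Every verdict of "adjacent" or "non-adjacent" is correct.
2. Every undecided pair is anomalous in its window. If only u variables are endpoints of unfaithful independence relations, at most Δu pairs are undecided.
3. The number of oracle queries is at most $\binom n2+n\Delta^3 4^{\Delta^2}$.

The proof is in Appendix B. When the CFC holds, the procedure recovers all adjacencies and non-adjacencies. When exactly one independence is unfaithful, at most 2Δ pairs are left open, however large the system. For fixed Δ, the work remaining after M has been found is linear in n.

## 6. Conclusion

The testable consequences of faithfulness are more local than the Triangle Theorem suggests. Where the arrows are secure, each failure is exposed by two variables at its own site. An anomaly in one part of a system is therefore no reason to distrust another part that has passed its own check.

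These results concern population distributions, and we have given no finite-sample guarantee. Nor do we claim that the procedure decides every pair that the assumptions could settle, or that its dependence on Δ is optimal.

## Appendix A Graphical Notions and Facts

Every vertex counts as its own ancestor and descendant. A set is *ancestral* if it contains all ancestors of its members. A *walk* is a sequence of successively adjacent vertices, and a *path* is a walk without repetitions. An interior occurrence of a vertex is a *collider* if both neighboring edges point into it, and a *non-collider* otherwise. We write p(E, F) for the part of a path p between E and F. A path ⟨J, K, C⟩ is an *unshielded triple* if J and C are not adjacent.

Let **S** contain neither endpoint. A path is *active* given **S** if its non-colliders are outside **S** and its colliders are ancestors of members of **S**. The endpoints are *d-connected* if there is such a path, and *d-separated* otherwise. A walk is *open* given **S** if its colliders are in **S** and its non-colliders are outside **S**. Every vertex of an active path or open walk is an ancestor of an endpoint or of a member of **S**.

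We use three standard facts (Pearl 1988; for the first, Shachter 1998 and Koster 2002).

**(A1)** Two vertices are d-connected given **S** if and only if an open walk joins them. By trimming, the walk can be chosen to meet its endpoints only at its ends.

**(A2)** If ⟨J, K, C⟩ is unshielded and **S** d-separates J and C, then K is a collider on the triple if and only if K ∉ **S**.

**(A3)** A vertex is d-separated from a non-descendant by any set of other non-descendants that includes all its parents.

We also need a fact about blankets.

**(A4)** In a DAG, let **B** include the blanket of X. Let **N** be an ancestral set containing X and W. If X and W are non-adjacent and have no common child in **N**, then (**N** ∩ **B**)∖{X, W} d-separates them.

*Proof:* An active path from X to W would lie in **N**. Its second vertex E is not W, so it is in the conditioning set and must be a collider. The third vertex is then another parent of E. It is not W, since X and W have no common child in **N**. So it is a non-collider in the conditioning set, and the path is not active. Q.E.D.

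For non-adjacent X and W, the set of ancestors of {X, W} always qualifies as **N**. This gives:

**(A5)** If H explains the profile of {X, Y} in **B**, then W ∈ **B**∖{X} is adjacent to X in H if and only if no subset of **B** screens off X from W. The same holds for Y.

## Appendix B The Local Conservative Procedure

Fix a pair and an ordering of a set **B** containing it, and name the pair so that X ≺ Y. The ordering is *suspect* if X and Y are linked, and there do not exist a set **S**₀ ⊆ **B** screening off X from Y and a variable W linked to both that satisfy (a) or (b) of Lemma 2. This can be determined from the profile of the pair.

**Local Conservative Procedure**

[S1] Form M by testing each pair conditional on all remaining variables. Label the pairs not joined in M "non-adjacent".

[S2] For each edge {X, Y} of M, let **B** be the set of vertices within distance two of X or Y in M. Obtain the profile of {X, Y} in **B**.

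[S3] Label that pair "adjacent" if no subset of **B** screens it off. Otherwise label it "non-adjacent" if no ordering of **B** is suspect, and "undecided" if some ordering is.

**Proof of Theorem 3:** We first show that every arrow X → Y of G is an edge of M. If X and Y have a common child, this is clause (iii) of security. Suppose they have none, and put **T**₀ = PA_G(Y)∖{X}. In the factorization of the density according to G, the only factor involving both x and y is p(y | x, t₀).

Let r denote the values of **V**∖{X, Y}. If X and Y were independent given those variables, the density would be a function of (x, r) times a function of (y, r). Dividing by the other factors, which are positive, would give

$$p(y\mid x,t_0)=\alpha(x,r)\,\beta(y,r)$$

almost everywhere. Integration over y shows that α does not depend on x. Hence X ⊥ Y | **T**₀, contrary to clause (i). So [S1] is correct, and each **B** in [S2] is a window for its pair.

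(1) If X and Y are non-adjacent in G, the parents of one of them screen them off, and these lie in **B**. So "adjacent" is always correct.

Now let X → Y be in G. We show that a causal ordering of **B** is suspect. Put **T** = Pre(X, Y), which includes **T**₀. The CMC gives Y ⊥ **T**∖**T**₀ | **T**₀ ∪ {X}. If also Y ⊥ X | **T**, the intersection property of positive densities would give Y ⊥ X | **T**₀, contrary to (i). So X and Y are linked. By Lemma 1, any W linked to both is adjacent to both. Alternative (a) would then violate (ii), and alternative (b) would violate (iii). The ordering is therefore suspect, and the pair is not labeled "non-adjacent".

(2) An undecided pair is screened off within **B**, so it is non-adjacent in any explanation. If an explanation existed, Lemma 2, applied with either member in the role of X, would show that no ordering is suspect. The pair is therefore anomalous. In particular G does not explain its profile, so one of its members is an endpoint of an unfaithful independence. Each such variable lies on at most Δ edges of M.

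(3) A ball of radius two in M has at most Δ² + 1 vertices, and the balls about X and Y share at least two. So b = |**B**| ≤ 2Δ². A profile has at most $2(b-1)2^{b-2}\le\Delta^2 4^{\Delta^2}$ entries, and M has at most nΔ/2 edges. Q.E.D.

## Appendix C Proofs and Calculations

**Proof of Lemma 1:** Suppose W ∈ **B** is not adjacent to X in G. In the ordering of **V** that induces the given one, let **N** be the initial segment ending with the later of X and W. It is ancestral and contains no common child of X and W. By (A4), Pre(X, W) d-separates them in G, so they are not linked. The argument for Y is the same. Q.E.D.

**Proof of Lemma 2:** All graphical terms refer to H. Let **D** be the set of descendants of common children of X and Y, and put

$$\mathbf S_0=\mathbf B\setminus(\mathbf D\cup\{X,Y\}).$$

The complement of **D** is ancestral, contains X and Y, and contains none of their common children. By (A4), **S**₀ d-separates X and Y, and hence screens them off. Fix an ordering as in the statement and put **T** = Pre(X, Y).

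*Case 1: **T** meets **D**.* Take a shortest directed path, possibly of length zero, from a common child of X and Y to a member W of **T**. It lies in **D**, so it avoids X and Y, and W is its only vertex in **T**. Prefixing X or Y gives directed paths from X and from Y to W with no interior vertex in **T** ∪ {X}. Both Pre(X, W) and Pre(Y, W) are subsets of **T** ∪ {X}. So W is linked to X and to Y. Since W ∈ **T** ∩ **D**, alternative (a) holds.

*Case 2: **T** does not meet **D**.* Then **T** ⊆ **S**₀. Since X and Y are linked, some walk q from X to Y is open given **T** and meets X and Y only at its ends. Its vertices are ancestors of members of **T** ∪ {X, Y}, so q avoids **D**.

The walk has a non-collider in **B**. Its second vertex is not Y and lies in the blanket of X. If that vertex is a collider, it is a child of X, and the third vertex is one of its parents. This parent is not X, by the choice of q, and is not Y, since q avoids **D**. It is thus a non-collider in the blanket of X.

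Among the non-colliders of q that lie in **B**, let W be the earliest in the ordering. It is outside **T** ∪ {X, Y}, so Y ≺ W. The sets Pre(X, W) and Pre(Y, W) include **T**, and therefore contain every collider of q. By the choice of W they contain no non-collider of q.

Consequently the part of q from X to the first occurrence of W is open given Pre(X, W), and the part from the last occurrence of W to Y is open given Pre(Y, W). So W is linked to both. Since W ∉ **D**, alternative (b) holds. Q.E.D.

**Proof of Theorem 1:** Suppose H explains the profile. Since X and Y are screened off within **B**, they are not adjacent in H. Order **B** causally, and put **T** = Pre(X, Y) and **T**₀ = PA_G(Y)∖{X} ⊆ **T**.

We show, without positivity, that X and Y are linked. By clause (i), H has a walk q from Y to X that is open given **T**₀ and meets its endpoints only at its ends. Suppose q has a non-collider E in **T**, so that E ∈ **T**∖**T**₀. The part of q from Y to the first occurrence of E avoids X, and is therefore open given **T**₀ ∪ {X} = PA_G(Y). Thus Y and E are dependent given PA_G(Y). But in G the variable E is neither a parent nor a descendant of Y, which contradicts the CMC. Hence q is open given **T**, and X and Y are linked.

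Take **S**₀ and W from Lemma 2. By Lemma 1, W is adjacent in G to both X and Y. Under (a), W is a parent of Y omitted from **S**₀, contrary to (ii). Under (b), W is a common child and **T**₀ ∪ {W} ⊆ **S**₀, contrary to (iii). Q.E.D.

**Proof of Theorem 2:** Suppose, to the contrary, that every pair {X, Y} that is adjacent or has a common child in G[**R**] has an explanation H_XY of its profile in **B**.

By Theorem 1, adjacent members of **R** are not screened off by any subset of **B**. Non-adjacent members are d-separated in G by the parents of one of them, which lie in **B**. Together with (A5), this gives:

**(I)** If E ∈ {X, Y} and W ∈ **R**∖{E}, then E and W are adjacent in H_XY if and only if they are adjacent in G.

If C ∈ {X, Y}, a subset of **B** that d-separates J ∈ **R** from C in G screens them off, and so d-separates them in H_XY. By (A2), this gives:

**(II)** If C ∈ {X, Y} and ⟨J, K, C⟩ is an unshielded triple in both G[**R**] and H_XY, then it is a collider in both or in neither.

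Call a path of G[**R**] *bad* if some subset of **B** screens off its endpoints although the path is active in G[**R**] given the part of that subset lying in **R**. By hypothesis there is a bad path. Choose one, p, with as few colliders as possible, and subject to that as short as possible. Renaming if necessary, let A and C be its endpoints and **S** ⊆ **B** a set witnessing that it is bad.

The path has at least two edges, since adjacent members of **R** are not screened off. Let K be the vertex next to C. Call a vertex of p other than K and C *free* if it is A or a non-collider. No free vertex is in **S**.

**(III)** No free vertex is adjacent to C in G.

Suppose J is such a vertex, and let p′ be p(A, J) followed by the edge to C. It is shorter than p. If J is not a collider on p′, then p′ is active and has no more colliders than p. If J is a collider on p′, then C → J, and p leaves J toward C by an arrow out of J. Follow the arrows along p. By acyclicity they do not reach C, so they end at a collider of p beyond J. Thus J is an ancestor in G[**R**] of a member of **S**. Again p′ is active, and it has gained one collider while losing at least one. Both cases contradict the choice of p, which proves (III).

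*Case 1: K is a non-collider on p.* Then K ∉ **S**. Let H = H_KC. The path p(A, K) is shorter than p and has no more colliders, so it is not bad. Therefore:

**(IV)** A and K are dependent given every **S**′ that contains no free vertex and satisfies **S** ⊆ **S**′ ⊆ **B**∖{K}.

In particular, H has a walk q from A to K that is open given **S**. By (I), K and C are adjacent in H. As **S** d-separates A and C in H, appending this edge to q must make K a collider. So C → K in H.

Moreover, K has no descendant in H that belongs to **S** ∪ {A}. Otherwise take a shortest directed path from K to that set. If it ends at A, prefixing C → K gives an active path from C to A. If it ends in **S**, follow q, go down this path and back up, and then proceed to C. The result is an open walk. Either way A and C would be d-connected in H given **S**.

It follows that some free vertex J is a parent of K in H. If none were, (IV) would apply to **S** ∪ PA_H(K), which is a subset of **B**. But by (A3) this set would d-separate A from K in H.

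Thus J → K ← C in H. By (I) and (III) this triple is unshielded in both graphs, and by (II) we have J → K ← C in G. Since K is a non-collider on p, the path leaves K toward A by an arrow out of K. Follow the arrows along p. By acyclicity they do not reach J, so they end at a collider of p strictly between J and K. Hence K is an ancestor in G[**R**] of a member of **S**.

Now p(A, J) followed by J → K ← C is active, is shorter than p, and has no more colliders. This contradicts the choice of p.

*Case 2: K is a collider on p.* Then p ends with J → K ← C, where J is free. By (III), J and C are non-adjacent in G. Let H = H_JC. By (I) and (II), J → K ← C is also an unshielded collider in H. Let **D** be the set of descendants in H of the common children in H of J and C. It contains K and contains neither J nor C.

We claim that **D** meets **S**. Since p is active, G[**R**] has a directed path K = K₀ → … → K_r with K_r ∈ **S**. Suppose it leaves **D**, and let K_i be its first vertex outside **D**. For E ∈ {J, C}, let **Q** consist of the ancestors in H of {E, K_i} that lie in **B**∖{E, K_i}. Since **D** is closed under descendants in H, the set **Q** is disjoint from **D**. The path

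$$E\to K_0\to\cdots\to K_i$$

is therefore active in G[**R**] given **Q** ∩ **R**. It has fewer colliders than p, so it is not bad, and E and K_i are dependent given **Q**. By (A4) they must be adjacent in H. By (I) they are adjacent in G, where acyclicity forces E → K_i.

This holds for both choices of E. So J → K_i ← C in G, and by (II) also in H. Then K_i ∈ **D**, a contradiction, and the claim follows.

Take a shortest directed path in H from a common child Z of J and C to **S**. Going from J to Z, down this path and back up, and then to C gives a walk that is open given **S**. It starts with an arrow out of J. If J = A, this already contradicts the d-separation of A and C in H.

If J ≠ A, the path p(A, J) is active and has fewer colliders than p. So A and J are dependent given **S**, and H has an open walk from A to J. Join the two walks. At the junction J is a non-collider outside **S**, so the result is an open walk from A to C. This is again a contradiction. Q.E.D.

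**Calculations for the examples.** For a nonsingular Gaussian distribution with covariances σ, we have a ⊥ b | c exactly when

$$[ab|c]:=\sigma_{ab}\sigma_{cc}-\sigma_{ac}\sigma_{bc}=0 .$$

Two variables are independent given all the others exactly when their entry in the inverse covariance matrix is zero.

*The example in Section 3.* Here [XY|Z] = 21/4 − (3/2)(7/2) = 0. Clause (i) holds for all arrows because the coefficients are nonzero. Clause (ii) concerns X → Z and Y → Z, with conditioning sets ∅ and {U}. The respective conditional covariances are 3/2 and 3/2 for the first arrow, and 7/2 and 5/2 for the second. Clause (iii) concerns only X → Y given {U, Z}, and the inverse covariance entry is −1/2.

*Example 2.* In the order X, Y, Z, W,

$$\Sigma=\begin{pmatrix}1&1&6&7\\1&2&7&8\\6&7&39&46\\7&8&46&56\end{pmatrix},\qquad \Sigma^{-1}=\begin{pmatrix}16&2&-4&1\\2&5/3&-1&1/3\\-4&-1&2&-1\\1&1/3&-1&2/3\end{pmatrix},$$

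and

$$\begin{array}{llll}
[XY|Z]=-3,&[XY|W]=0,&[XZ|Y]=5,&[XZ|W]=14,\\
{}[XW|Y]=6,&[XW|Z]=-3,&[YZ|X]=1,&[YZ|W]=24,\\
{}[YW|X]=1,&[YW|Z]=-10,&[ZW|X]=4,&[ZW|Y]=36.
\end{array}$$

So X ⊥ Y | W is the only independence among these four variables. It is also the only d-separation in the DAG with X ← W → Y and arrows from X, Y and W into Z.

Security of X → Y requires dependence given ∅, {Z}, {Z, W}, {Z, U} and {Z, U, W}. The first three are displayed above. For each of the last two, the relevant inverse covariance entry is −1 + 5 = 4.

*Example 3.* Every DAG has a faithful Gaussian distribution (Meek 1995). In the displayed DAG, each observed pair other than {X, U} and {X, Y} is adjacent or has a hidden common parent. The first exceptional pair is d-separated, among observed sets, only by ∅, and the second only by {Q}. The graph G entails only X ⊥ U, so P is Markov to it. For X → Y, the set {Q} is of none of the three kinds in the definition of security, because the omitted parent U is not adjacent to X. No other adjacent pair is screened off.

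*Example 4.* In the order X, W, Z, Y,

$$\Sigma=\begin{pmatrix}1&1&1&0\\1&2&1&1\\1&1&2&1\\0&1&1&3\end{pmatrix},\qquad \Sigma^{-1}=\begin{pmatrix}7&-3&-3&2\\-3&2&1&-1\\-3&1&2&-1\\2&-1&-1&1\end{pmatrix}.$$

Up to exchanging W and Z, the remaining quantities are [XW|Z] = 1, [XW|Y] = 3, [XY|W] = −1, [WY|X] = 1, [WY|Z] = 1, [WZ|X] = 0 and [WZ|Y] = 2. So the only independence relations are W ⊥ Z | X, which G entails, and X ⊥ Y.

By (A2), a DAG with exactly these two d-separations would contain both X → W ← Y and W → Y ← Z, which is impossible. Thus G is P-minimal. The profile of {X, Y} does not include the statement W ⊥ Z | X, and it is explained by the DAG with X → W ← Y, X → Z ← Y and W → Z.
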